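# A Second-Moment Threshold for Exact and Locally Stable Multi-path Congestion Control under Round-Trip-Time Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-path dual congestion control algorithms of Voice and their later generalization solve only an approximation of the utility maximization problem. The link gain that their stability conditions allow shrinks with the approximation error. We determine how much of this loss is necessary.

We consider smooth fluid protocols with finitely many state variables. Each link has integral action, and its only time unit is the $m$-th power mean of the round-trip times of its packets. A single-route source uses its own round-trip time as its time unit. The law of a multi-route source is otherwise arbitrary. Stability means linear stability of all nondegenerate equilibria, for every network and all delays.

We prove that a stable protocol in this class can solve the multi-path problem exactly if and only if $m\ge2$. The average round-trip time, which suffices for single-path control, is therefore not enough. For $m=1$, we show that every stable protocol whose multi-route law has order $n$ and a regular steady state has worst-case error at least $\min\{\epsilon_0,\,c\Lambda^{-n}\log k\}$ with $k$ routes per source. The constant $\Lambda$ is given explicitly by the single-path loop. For fair dual links at any gain below the single-path limit, a family of algorithms matches this bound for all large $n$, up to a factor independent of $n$ and $k$.

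## I. Introduction

A congestion control protocol should use the links fully, share them fairly, and stay stable whatever the topology, capacities and delays. When each source has one route, Kelly's fair dual algorithm [3] meets these requirements, with stability understood locally. Its links need one statistic of the delays: the average round-trip time (RTT) of the packets they carry.

With several routes per source, the utility is not strictly concave in the route rates. Voice [4] replaced it by a strictly concave approximation with a parameter $p$. The paper [1] embedded that model in a family with a second parameter $\gamma$, aiming at accuracy without a large $p$. With $k$ routes per source, the logarithm of the error factor in [1] is at least $(\gamma/p)\log k$. Its stability condition allows a dimensionless link gain below $\pi\gamma/(4p)$. Thus, whichever parameter is used, a smaller guaranteed error comes with proportionally slower links.

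This raises two questions. Can some other protocol tuned by the average RTT be exact? If not, how accurate can it be at a given link gain? We answer both for the protocols of Section III, in which links and single-route sources scale their dynamics by RTTs. The contributions are as follows.

1) If links are tuned by the $m$-th power mean of the RTT, an exact protocol that is locally stable on all networks exists if and only if $m\ge2$. The impossibility needs only three links and four sources.

2) For $m=1$, we bound the error of every stable protocol with a regular multi-route law of order $n$ from below by $\min\{\epsilon_0,\kappa\Lambda^{-n}\log k/1600\}$, where $\kappa$ is the link gain. The exact base $\Lambda$ comes from a sharp inequality for the phase lag of a rational function.

3) For fair dual links and $\alpha$-fair utilities, we construct stable algorithms with $n\ge1$ states per route and error at most $2\alpha\Lambda^{-n}\log k$, whenever $\Lambda^n\ge4\alpha$. They work at every link gain below the single-path limit $\alpha\pi/2$.

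The threshold has a simple cause. An exact source must integrate the price differences between its routes. Together with the integrator at a large link, it forms an oscillator of small frequency $\delta$, and the link supplies damping of order $\delta^2$. A flow with RTT of order $1/\delta$ can carry nearly a fraction $\delta^m$ of the load without changing the link's tuning. It supplies negative damping of that order, which dominates when $m<2$.

Section II reviews related work, and Section III gives the model. The algorithms are in Section IV and the main results in Section V. Section VI concludes. The theorems are proved in the Appendix.

## II. Related Work

The optimization framework is due to Kelly, Maulloo and Tan [2]. Table I places our results among the closest results on scalable local stability with delays.

**Table I. Equilibrium and delay stability properties**

| Work | Routing | Problem solved | Delay information beyond a source's own RTTs |
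|---|---|---|---|
| Paganini et al. [7] | single-path | original | common bound on all RTTs |
| Kelly [3] | single-path | original | average RTT at each link |
| Kelly and Voice [5], Han et al. [6] | multi-path | relaxed | none |
| Voice [4], and [1] | multi-path | approximation | average RTT at each link |
| Theorems 2 and 3 | multi-path | approximation, optimal rate in $n$ | average RTT at each link |
| Theorem 1 | multi-path | original | $m$-th power mean at each link, $m\ge2$ needed |

For the single-path case, Vinnicombe [8] reduced network stability to a convexity condition on scalar frequency responses. Our sufficiency proofs adapt his argument. Paganini et al. [7] obtained fairness by adding a slow lag filter at the sources, given a common bound on the RTTs. Our first algorithm uses a cascade of such filters for the route split.

For the multi-path case, Lin and Shroff [9] and Holding and Lestas [10] reach the exact optimum with auxiliary variables or related modifications. Their concern is convergence rather than RTT-scaled delay stability. Exact convex optimization with heterogeneous delays is also possible when agents exchange messages edge by edge [11], which is a different information pattern.

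The closest limitation we know is that of Peng et al. [12]. They show, without delays, that a more responsive multi-path TCP in their class is less friendly to single-path flows. Limits on dynamic feedback in lattices and strings appear in [13] and [14]. We know of no earlier necessary condition on the delay statistic, and no earlier lower bound on the error in terms of the order of the source.

We use Bode's gain–phase relation [15]. The factor $\log k$ arises as in known smoothness bounds for soft-max functions [16].

## III. A General Multi-path Protocol Model

### A. Network Model

Link $j$ has capacity $c_j$ and price $\mu_j$. Source $s$ has routes $r\in s$, each a set of links, with rates $x_r$ and total rate $y_s=\sum_{r\in s}x_r$. The forward and return delays satisfy $T_{rj}+T_{jr}=T_r>0$. Loads and route prices are

$$z_j(t)=\sum_{r\ni j}x_r(t-T_{rj}),\qquad \lambda_r(t)=\sum_{j\in r}\mu_j(t-T_{jr}).$$

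Fix $\alpha>0$. Utilities are weighted $\alpha$-fair, so $U_s'(y)=w_sy^{-\alpha}$, and the demand function is $D_s(\lambda)=(w_s/\lambda)^{1/\alpha}$. The original problem is

$$\text{maximize }\sum_sU_s(y_s)\quad\text{subject to }\sum_{r\ni j}x_r\le c_j,\quad x\ge0.\tag{3.1}$$

An *optimal pair* is a solution together with a vector of Lagrange multipliers. The optimal totals $y_s^*$ are unique.

Fix $m>0$. Link $j$ is tuned by

$$\tau_j=\Big(\sum_{r\ni j}x_rT_r^m\Big/\sum_{r\ni j}x_r\Big)^{1/m}.\tag{3.2}$$

As in [1], this is evaluated at the equilibrium under study. An idle link may use any positive value. The case $m=1$ is the average RTT.

We write $\omega$ for the Laplace variable and $\mathbb H=\{\operatorname{Re}\omega>0\}$. The principal argument is $\operatorname{Arg}$, and $\operatorname{lag}z=-\operatorname{Arg}z$.

### B. Protocols

A *law* is an autonomous $C^1$ system of retarded differential equations with an output map. It has finitely many state variables and finitely many constant internal delays, possibly none. Its transfer functions are therefore real, meromorphic in the plane, and bounded for large $\operatorname{Re}\omega$.

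A link law has input $z_j/c_j$, and its price is a function of its state. A source law maps route prices to route rates, and may use the prices directly. A *protocol* consists of a link law, a single-route law and a multi-route law, subject to two assumptions.

**Assumption H1 (links).** For every $\mu>0$, a link has a steady state with $z_j=c_j$ and price $\mu$. With time measured in units of $\tau_j$, its linearization from relative load to relative price is one fixed linear system. The transfer function $K$ of that system has a simple pole at $0$, with residue $\kappa>0$. We call $\kappa$ the *link gain*.

**Assumption H2 (single-route sources).** At every price $\lambda>0$, such a source has a steady state with rate $D_s(\lambda)$. With time measured in units of its RTT, its linearization from relative price to relative rate is one fixed linear system. Its transfer function $-F_0$ is bounded on $\overline{\mathbb H}$, and $F_0(0)=1/\alpha$.

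The fair dual algorithm is the case

$$\tau_j\dot\mu_j=\kappa\mu_j(z_j/c_j-1),\qquad x_r=D_s(\lambda_r),\qquad m=1,\tag{3.3}$$

for which $K(\omega)=\kappa/\omega$ and $F_0=1/\alpha$.

No scaling assumption is placed on the multi-route law. It may depend in any way on the source's weight, number of routes and RTTs. A *unit source* has weight $1$ and all RTTs equal to $1$. At a steady state with $x_r>0$, the *own-price response* $F$ of route $r$ is minus the transfer function from $\delta\lambda_r/\lambda_r$ to $\delta x_r/x_r$, with the other prices held fixed.

An *equilibrium* is a constant solution with $z\le c$. A protocol is *exact* if every optimal pair is realized by an equilibrium, and every equilibrium with positive rates and prices is an optimal pair.

An equilibrium is *nondegenerate* if the following hold.

- Every link with zero price has spare capacity.
- The rows of the link–route incidence matrix for links with positive price, restricted to routes with positive rate, are linearly independent.
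- If the protocol is exact, the equilibrium is an optimal pair, the optimal route rates are unique, and each unused route costs strictly more than the used routes of its source.

A protocol is *scalably stable* if, at every nondegenerate equilibrium of every network, all characteristic roots have negative real part. This implies local exponential stability, while a root in $\mathbb H$ implies instability [17].

Put

$$g_0(\omega)=F_0(\omega)e^{-\omega},\qquad H_0(\omega)=1+\kappa g_0(\omega)/\omega .$$

**Lemma 1.** *There is $\theta_0>0$ with $\operatorname{Re}g_0(i\theta_0)<0$.*

**Proof:** Otherwise the bounded harmonic function $\operatorname{Re}g_0$ is nonnegative on the imaginary axis. Since $g_0(0)>0$, it is positive in $\mathbb H$. Harnack's inequality gives $g_0(\sigma)\ge g_0(1)/\sigma$ for $\sigma\ge1$, which contradicts $g_0(\sigma)=O(e^{-\sigma})$. ∎

Since $\operatorname{Im}H_0(i\theta)=-\kappa\operatorname{Re}g_0(i\theta)/\theta$, we may define

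$$\phi=\sup\{\operatorname{Arg}H_0(i\theta):\theta>0,\ \operatorname{Im}H_0(i\theta)>0\}>0,\qquad \Lambda=\cot^2(\phi/2).\tag{3.4}$$

These constants depend only on $\kappa$ and the single-route law.

### C. Approximation Error

We measure error by the logarithm of the factor used in [1] and [4]. For $k\ge2$, let $\epsilon_k$ be the infimum of all $\epsilon\ge0$ such that

$$\sum_sU_s(e^{\epsilon}y_s)\ge\sum_sU_s(y_s^*)\tag{3.5}$$

at every equilibrium of every network with at most $k$ routes per source.

A multi-route law is *regular* if each positive price vector gives a unique steady state, with positive rates $X_r(\lambda)$ and a nonsingular Jacobian of the steady-state equations. The implicit function theorem then gives $F(0)=-\partial\log X_r/\partial\log\lambda_r$.

The law has *order at most $n$* if its own-price responses are rational of degree at most $n$. This covers every delay-free law with $n$ state variables. It also covers laws that pass each log-price through a copy of one $n$-state linear filter and then apply a memoryless map.

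**Lemma 2.** *There is $\epsilon_0>0$, depending only on $\alpha$, with the following property. If the multi-route law is regular and $\epsilon_k<\epsilon\le\epsilon_0$, then some own-price response of a unit source with $k$ routes satisfies $F(0)\ge\log k/(100\epsilon)$.*

**Proof:** Let route 1 be a least-used route of the unit source when all its prices are $1$. Take an integer $\ell\ge1$ and $\ell'\in\{\ell,\ell+1\}$. Form a ring of $\ell+k+1$ links, each with price $1/\ell'$.

At each position $h$, place a copy of the source. Its route 1 uses $\ell$ consecutive links starting at $h$, and its route $r\ge2$ uses $\ell'$ consecutive links starting at $h+r-1$. Also place a single-route unit source on the links of each route 1.

Every copy sees the prices $(\ell/\ell',1,\dots,1)$. Let $X_1$ and $y$ be its first and total rates, and let $D=(\ell'/\ell)^{1/\alpha}\ge1$ be the single-route rate. Every link has load

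$$c=\ell(y+D)+(\ell'-\ell)(y-X_1).$$

Taking this as the capacity gives an equilibrium. It is feasible to give every source the rate $c/(2\ell)$ on its first route. Hence (3.5) gives

$$e^{\epsilon}M(y,D)\ge\frac{y+D}{2}+\frac{(\ell'-\ell)(y-X_1)}{2\ell},\tag{3.6}$$

where $M$ is the power mean with exponent $1-\alpha$.

The ratio of $M(y,D)$ to $(y+D)/2$ is a continuous function of $y/D$. It is below $1$ except at $y=D$, and its limits at $0$ and $\infty$ are below $1$. So there is $\epsilon_0\le1/50$ such that (3.6) forces $0.9\le y/D\le1.1$.

With $\ell=\ell'=1$, this gives $X_1\le1.1/k$. Next take $\ell=\lfloor1/(25\epsilon)\rfloor\ge1/(50\epsilon)$ and $\ell'=\ell+1$. Then (3.6) gives

$$y-X_1\le2.1\,\ell(e^\epsilon-1)D\le0.1D,$$

so $X_1\ge0.8$.

Between these two price vectors, $\log\lambda_1$ falls by at most $50\epsilon$, while $\log X_1$ rises by at least $\log(8k/11)\ge\frac12\log k$. The mean value theorem completes the proof. ∎

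## IV. Multi-path Congestion Control Algorithms

Let $T_s=\max_{r\in s}T_r$. In both algorithms, a route's rate is its single-path demand times a slowly varying weight. Both reduce to $x_r=D_s(\lambda_r)$ for a source with one route.

### A. A Family Tuned by the Average RTT

**Algorithm A.** Links follow (3.3). Choose $n\ge1$, $p>\max\{1,1/\alpha\}$ and $0<\delta<1$. Put

$$\Lambda_1=(\alpha p)^{1/n},\qquad \Gamma(\omega)=\frac1\alpha\prod_{h=1}^n\frac{\omega+\Lambda_1\delta^h}{\omega+\delta^h},\qquad G=\Gamma-\frac1\alpha.\tag{4.1}$$

Let $\log\tilde\lambda_r$ be the output of the stable $n$-state filter $G(T_s\omega)/G(0)$ driven by $\log\lambda_r$. The rates are

$$x_r=D_s(\lambda_r)\Big(\frac{P_s}{\tilde\lambda_r}\Big)^{p-1/\alpha},\qquad P_s=\Big(\sum_{r\in s}\tilde\lambda_r^{1-p}\Big)^{1/(1-p)}.\tag{4.2}$$

Its equilibria are those of Voice's model, and the following error bound is his [4].

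**Lemma 3.** *Algorithm A is regular, has order at most $n$, and satisfies $\epsilon_k\le\log k/(p-1)$.*

**Proof:** The first two claims follow from the form of the law. At a steady state $\tilde\lambda=\lambda$, so $x_r=D_s(P_s)(P_s/\lambda_r)^p$.

Let $1/p+1/q=1$ and $\bar y_s=(\sum_{r\in s}x_r^{1/q})^q$. Then $\bar y_s=D_s(P_s)$ and $\partial U_s(\bar y_s)/\partial x_r=\lambda_r$. An equilibrium therefore maximizes the concave function $\sum_sU_s(\bar y_s)$ under the constraints of (3.1). Finally, $y_s\le\bar y_s\le k^{1/(p-1)}y_s$ for all rate vectors, which gives (3.5). ∎

### B. An Exact Algorithm

**Algorithm B.** Link $j$ sets $\mu_j=\bar\mu_je^{\nu_j}$, where

$$\tau_j\dot{\bar\mu}_j=\kappa\bar\mu_j(z_j/c_j-1),\qquad \tau_j\dot\nu_j=-2\nu_j+\kappa(z_j/c_j-1).\tag{4.3}$$

Source $s$ updates a probability vector $(\pi_r)_{r\in s}$ by the standard replicator equation:

$$x_r=\pi_rD_s(\lambda_r),\qquad 2\alpha T_s\dot\pi_r=-\pi_r\Big(\log\lambda_r-\sum_{r'\in s}\pi_{r'}\log\lambda_{r'}\Big).\tag{4.4}$$

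Assumption H1 holds with

$$\frac1{K(\omega)}=\frac1{2\kappa}\Big(\omega+\frac{\omega}{\omega+1}\Big).\tag{4.5}$$

An optimal pair gives an equilibrium with $\pi_r=x_r/y_s$. Conversely, at an equilibrium with positive rates, all routes of $s$ have price $U_s'(y_s)$, and (4.3) gives complementary slackness. Thus Algorithm B is exact.

## V. Delay Stability

### A. Preliminary Results

The first lemma turns scalable stability into a condition on a scalar function.

**Lemma 4.** *Take a unit source with $k\ge1$ routes, in a steady state with positive prices $\lambda_r$ and rates $x_r$. Let $F$ be the own-price response of route 1. Suppose that $x_0,T_0,c,\tau>0$ satisfy*

$$c>x_1+x_0,\qquad c\tau^m>x_1+x_0T_0^m,\tag{5.1}$$

*and that*

$$\Delta(\omega)=\frac{c}{K(\tau\omega)}+x_1F(\omega)e^{-\omega}+x_0g_0(T_0\omega)$$

*has a zero in $\mathbb H$. Then some network with $k+1$ links and $k+2$ sources has a nondegenerate equilibrium with a characteristic root in $\mathbb H$.*

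**Proof:** Let route $r$ consist of link $r$, with price $\lambda_r$. Give link $k+1$ the price $1/\eta$, where $\eta>0$. Add the following single-route sources:

- a *cross source* on link 1, with rate $x_0$ and RTT $T_0$;
- a *filler source* on links $1$ and $k+1$, with rate $c-x_1-x_0$ and the RTT that makes $\tau_1=\tau$, which exists by (5.1);
- on each of the links $2,\dots,k$, a source with rate $1/\eta$ and RTT $1$.

Choose their weights so that these rates are their demands. Set capacities equal to loads, and split each RTT evenly between the two directions.

This is an equilibrium with positive rates and prices and independent link rows. If the protocol is exact, it is an optimal pair. The unique totals and the saturated links then determine all optimal route rates. So the equilibrium is nondegenerate.

By H1 and H2, the linearization in relative variables depends on $\eta$ only through the relative loads of links $2,\dots,k$ and the relative route price of the filler source. These are weighted averages. As $\eta\to0$, the former come to depend only on the added sources, and the latter only on link $k+1$.

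The limiting system is therefore block triangular. One diagonal block consists of link 1, the given source and the cross source. Its characteristic function is $d(\omega)K(\tau\omega)\Delta(\omega)/c$, where $d$ is the product of the three open-loop characteristic functions. Since $d(\omega)K(\tau\omega)$ is entire, every zero of $\Delta$ is a characteristic root of the limiting system. The characteristic functions converge locally uniformly, so Hurwitz's theorem gives a root in $\mathbb H$ for small $\eta$. ∎

Let $\mathcal N_2$ be the network with one unit source whose two routes are two separate links of capacity $1$.

**Lemma 5.** *Suppose that a protocol is exact, and that $0$ is not a characteristic root at an optimal equilibrium of $\mathcal N_2$. Then the own-price response of route 1 there has a pole at $0$.*

**Proof:** Treat the capacities as inputs. Let $X(\omega)$ and $Y(\omega)$ be the closed-loop transfer matrices from $\delta c$ to $\delta x$ and $\delta\lambda$. They are holomorphic near $0$.

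By the implicit function theorem, the equilibrium varies differentiably with $c$. By exactness, it satisfies $x=c$ and $\lambda_1=\lambda_2=U'(c_1+c_2)$. Hence $X(0)=I$, and every entry of $Y(0)$ equals $U''(2)\ne0$.

The source's transfer matrix $M$ satisfies $X=MY$. So $\det Y\not\equiv0$ and $M=X\operatorname{adj}Y/\det Y$. At $0$ the denominator vanishes, while the $(1,1)$ entry of the numerator is $U''(2)$. ∎

The next lemma produces the constant $\Lambda$.

**Lemma 6.** *Let $\Phi$ be a real rational function of degree at most $n$ with $0<\Phi(0)<\infty$. For $0<\beta<\pi/2$, let $E=\{\theta>0:0<\operatorname{lag}\Phi(i\theta)\le\beta\}$. Then*

$$\frac2\pi\int_E\operatorname{lag}\Phi(i\theta)\,\frac{d\theta}{\theta}\le n\log B,\qquad B=\frac{1+\sin\beta}{1-\sin\beta}.$$

**Proof:** Write $\Phi=P/Q$ in lowest terms, and put $\Pi(\theta)=P(i\theta)Q(-i\theta)$. For real $\theta$, the function $S(\theta)=\operatorname{Im}(e^{i\beta}\Pi(\theta))$ is a real polynomial of degree at most $2n$, and $S(0)>0$.

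Take $\theta\in E$ that is not a root of $S$, and let $\psi=\operatorname{lag}\Phi(i\theta)$. Then $S(\pm\theta)=|\Pi(\theta)|\sin(\beta\mp\psi)>0$. Solving for $\psi$ gives

$$\psi=\Psi\Big(\sum_{a}\log\Big|\frac{\theta+a}{\theta-a}\Big|\Big),\qquad \Psi(u)=\arctan\big(\tan\beta\,\tanh(u/2)\big),$$

where $a$ runs over the roots of $S$ with multiplicity. On $[0,\infty)$, the function $\Psi$ is increasing and concave with $\Psi(0)=0$, so it is subadditive.

Put $R(x)=2\log|(1+x)/(1-x)|$. We group the roots as follows.

- A negative root contributes a negative term to the sum and can be dropped.
- A non-real conjugate pair $a,\bar a$ contributes at most $R(\theta/|a|)$, by the triangle inequality.
- List the positive roots in increasing order, append $\infty$ if their number is odd, and pair them consecutively. Since $S(0)$ and $S(\theta)$ are positive, $\theta$ lies outside the interval $[a,a']$ spanned by each pair. The pair contributes at most $R(\theta/a)$ if $\theta<a$, and at most $R(\theta/a')$ if $\theta>a'$.

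There are at most $n$ pairs in total. By subadditivity, each adds at most $\int_0^\infty\Psi(R(x))\,dx/x$ to the integral over $E$. Finally,

$$\Psi(R(x))=\arctan\frac{2x\tan\beta}{1+x^2}=\arctan(x\sqrt B)-\arctan(x/\sqrt B).\tag{5.2}$$

By Frullani's formula, its integral against $dx/x$ is $\frac\pi2\log B$. ∎

### B. Main Results

All protocols below satisfy H1 and H2.

**Theorem 1.** *An exact, scalably stable protocol exists if and only if $m\ge2$. More precisely:*

*(a) Let $0<m<2$. If an exact protocol is linearly stable at an optimal equilibrium of $\mathcal N_2$, then some network with three links and four sources has a nondegenerate equilibrium with a characteristic root in $\mathbb H$.*

*(b) If $m\ge2$ and $0<\kappa<\alpha/4$, then Algorithm B is scalably stable.*

**Theorem 2.** *Let $m=1$, and let the protocol be scalably stable. Then $\phi\le\pi/2$. At any steady state of a unit source with positive prices and rates, each own-price response satisfies*

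$$\kappa F(\sigma)\le16\,\sigma^{-(1-2\phi/\pi)}\qquad(0<\sigma\le1).\tag{5.3}$$

*If the multi-route law is regular and has order at most $n$, then its responses also satisfy $\kappa F(0)\le16\Lambda^n$, and for every $k\ge2$,*

$$\epsilon_k\ge\min\Big\{\epsilon_0,\ \frac{\kappa}{1600}\,\Lambda^{-n}\log k\Big\}.\tag{5.4}$$

The proofs are in the Appendix.

### C. Result for the Fair Dual Algorithm

For (3.3) with $g=\kappa/\alpha<\pi/2$, definition (3.4) becomes

$$\tan\phi=\max_{\theta\ge\pi/2}\frac{-g\cos\theta}{\theta-g\sin\theta}.$$

**Theorem 3.** *Let $0<\kappa<\alpha\pi/2$, $n\ge1$ and $\max\{1,1/\alpha\}<p<\Lambda^n/\alpha$. Then Algorithm A is scalably stable for all $\delta$ below a positive bound depending only on $\alpha,\kappa,n,p$. In particular, if $\Lambda^n\ge4\alpha$, it can achieve*

$$\epsilon_k\le2\alpha\,\Lambda^{-n}\log k\qquad\text{for all }k\ge2.$$

The proof is in the Appendix.

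Fix $\alpha$, $\kappa<\alpha\pi/2$ and $k$. By Theorems 2 and 3, the best error among regular, scalably stable extensions of (3.3) of order $n$ is

$$\Theta(\Lambda^{-n}\log k)\qquad\text{as }n\to\infty,$$

with constants independent of $n$ and $k$.

**Remark 1:** For $\alpha=\kappa=1$, we have $\Lambda\approx23.7$. Three states per route then give $\epsilon_8<2\times10^{-4}$. For the same guaranteed error, the conditions in [1] allow a link gain below $10^{-4}$.

**Remark 2:** Algorithm A keeps the links fast, but its filters are slow, and we have not optimized $\delta$. Some slowness is forced. By (5.3), the elasticity that a stable law of any order can show on a time scale of $1/\sigma$ round trips grows only as a sublinear power of $1/\sigma$.

## VI. Conclusion

Under RTT scaling, exact multi-path control needs more delay information than single-path control. The first moment suffices for one route per source, while several routes require the second. With only the first moment, the best error falls geometrically in the order of the source law, and for fair dual links we have found the exact rate.

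The scope of these results is limited in three ways. The positive results are local. The negative results use H1 and H2, and take the worst case over all RTT ratios and route lengths, so they do not cover designs that rely on an absolute time constant or a known bound on all RTTs. The constants in Theorems 2 and 3 differ by the factor $3200\alpha/\kappa$.

## Appendix

### A. Proof of Theorem 1(a)

Use the steady state of Lemma 5. Then $F(\omega)e^{-\omega}=a\omega^{-d}(1+O(\omega))$, with $d\ge1$ and real $a\ne0$. Also $1/K(\omega)=\omega/\kappa+O(\omega^2)$.

In Lemma 4, take $\tau=1$ and $c=\kappa x_1|a|\delta^{-d-1}$, and let $\delta\downarrow0$. Uniformly for $\zeta$ in compact sets that avoid $0$,

$$\frac{\kappa}{c\delta}\Delta(\delta\zeta)=\zeta+\operatorname{sgn}(a)\zeta^{-d}+\rho\,g_0(T_0\delta\zeta)+O(\delta),\qquad\rho=\frac{\kappa x_0}{c\delta}.\tag{A.1}$$

*Case 1: $a<0$ or $d\ge2$.* Take $x_0=T_0=1$. Then (5.1) holds for small $\delta$, and $\rho\to0$. The limit of (A.1) vanishes at $\zeta=1$ if $a<0$, and at $\zeta=e^{i\pi/(d+1)}$ otherwise. This point is in $\mathbb H$, so Hurwitz's theorem gives a zero of $\Delta$ in $\mathbb H$.

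*Case 2: $a>0$ and $d=1$.* Since $m<2$, we can choose $b$ with $\max\{0,m-1\}<b<1$. Take $T_0=\theta_0/\delta$, with $\theta_0$ from Lemma 1, and choose $x_0$ so that $\rho=\delta^b$. Then

$$x_0/c\to0,\qquad x_0T_0^m/c=\theta_0^m\delta^{1+b-m}/\kappa\to0,$$

so (5.1) holds for small $\delta$.

Substitute $\zeta=i+\rho\xi$ in (A.1) and divide by $\rho$. Because $\delta/\rho\to0$, the result converges locally uniformly in $\xi$ to $2\xi+g_0(i\theta_0)$. The zero of this limit has positive real part. So $\Delta$ again has a zero in $\mathbb H$.

In both cases, Lemma 4 with $k=2$ gives the network. ∎

### B. Proof of Theorem 2

Put

$$L(\omega)=\kappa F(\omega)e^{-\omega}/\omega,\qquad H=1+L,\qquad \chi(\omega)=\omega H(\omega),\qquad \beta=\pi/2-\phi .$$

*Step 1: mixtures have no zeros.* Take $t,u,u'>0$ with $u+u'<1$. In Lemma 4, set $\Sigma=x_1/u$, $T_0=t$, $x_0=u'\Sigma/t$ and $\tau=\Sigma/c$. Then (5.1) holds for large $c$. As $c\to\infty$, the function $\kappa\Delta/(\Sigma\omega)$ converges to

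$$1+uL(\omega)+u'\big(H_0(t\omega)-1\big).\tag{A.2}$$

This function tends to $1$ as $\omega\to+\infty$. By Hurwitz's theorem, it has no zero in $\mathbb H$ away from the poles of $F$. A second application extends this to all $u,u'\ge0$ with $u+u'\le1$.

Taking $u'=0$ shows that $H$ omits $(-\infty,0]$ in $\mathbb H$. In particular it has no pole there. Taking $u=0$ shows the same for $H_0$.

*Step 2: a phase constraint.* Taking $u+u'=1$ in (A.2) shows that $\operatorname{Arg}H(\omega)-\operatorname{Arg}H_0(t\omega)$ never equals $\pm\pi$. This difference is continuous and vanishes on the positive real axis. Hence

$$|\operatorname{Arg}H(\omega)-\operatorname{Arg}H_0(t\omega)|<\pi\qquad(\omega\in\mathbb H,\ t>0).\tag{A.3}$$

As $t\to0$, we have $\operatorname{Arg}H_0(t\omega)\to-\operatorname{Arg}\omega$. So the harmonic function $\arg\chi=\operatorname{Arg}\omega+\operatorname{Arg}H$ is bounded by $\pi$ in modulus, and strictly so by the maximum principle.

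From now on, we ignore the discrete set of $\theta$ for which $\chi$ or $1+\chi$ has a zero or pole at $i\theta$. Let $\omega\to i\theta$ in (A.3), with $\theta>0$, and take the supremum over $t$ as in (3.4). The boundary values satisfy

$$-\beta\le\arg\chi(i\theta)\le\pi.\tag{A.4}$$

This argument also applies to a single-route source. There $\chi(0)=\kappa/\alpha>0$, so letting $\theta\to0$ gives $\beta\ge0$. Thus $\phi\le\pi/2$ and $\Lambda=(1+\sin\beta)/(1-\sin\beta)$.

*Step 3: a bound at $\omega=1$.* The function

$$f=\frac{\sqrt H-1}{\sqrt H+1}=\frac{L}{(\sqrt H+1)^2}$$

satisfies $|f|\le\min\{1,|L|\}$ in $\mathbb H$. Since $F$ is bounded for large $\operatorname{Re}\omega$, the function $f(\omega)e^\omega$ is bounded in $\mathbb H$. The Phragmén–Lindelöf principle bounds it by $1$. Hence $|f(1)|\le e^{-1}$, and

$$1+\chi(1)\le1+\coth^2(1/2)<5.7.\tag{A.5}$$

*Step 4: the gain–phase relation.* The function $h=\log(1+\chi)$ is holomorphic in $\mathbb H$, is real on the positive axis, and has bounded imaginary part. Let $\psi(\theta)=-\operatorname{Im}h(i\theta)$. The Poisson formula for $\operatorname{Im}h$ and the Cauchy–Riemann equations give

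$$h(\sigma)-h(1)=\frac2\pi\int_0^\infty\psi(\theta)\Big(\frac{\theta}{\theta^2+\sigma^2}-\frac{\theta}{\theta^2+1}\Big)d\theta.\tag{A.6}$$

For $0<\sigma\le1$, the kernel is nonnegative, is at most $1/(\theta(1+\theta^2))$, and has integral $\log(1/\sigma)$.

Adding $1$ to a complex number moves its argument toward $0$, so (A.4) gives $\psi\le\beta$. Therefore $1+\chi(\sigma)\le5.7\sigma^{-2\beta/\pi}$. Since $\kappa F(\sigma)\le e\chi(\sigma)$, this proves (5.3).

*Step 5: the rational case.* Let $F$ have degree at most $n$. We may assume $0<F(0)<\infty$. Put $\Phi=1+\kappa F$, and let $E$ be as in Lemma 6, with $E$ empty if $\beta=0$. We claim that

$$\psi(\theta)\le\theta+\mathbf 1_E(\theta)\operatorname{lag}\Phi(i\theta).\tag{A.7}$$

Suppose that $\psi(\theta)>\theta$, since otherwise there is nothing to prove. Then $\theta<\beta$ and $0<\operatorname{lag}\chi(i\theta)\le\beta$. We use two decompositions:

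$$e^{-i\theta}\Phi(i\theta)=\chi(i\theta)+(e^{-i\theta}-i\theta)=\big(1+\chi(i\theta)\big)-\big(1-\cos\theta+i(\theta+\sin\theta)\big).$$

In the first, $e^{-i\theta}-i\theta=e^{-i\theta}(1+\theta\sin\theta-i\theta\cos\theta)$ has lag in $[0,2\theta]$. Both summands therefore lie in the convex sector of lags $[0,\beta+\theta]$, and so does their sum.

In the second, a vector in the first quadrant is subtracted from one of lag $\psi(\theta)\in(0,\pi/2)$. This cannot decrease the lag.

It follows that $\psi(\theta)-\theta\le\operatorname{lag}\Phi(i\theta)\le\beta$, which proves (A.7).

Insert (A.7) in (A.6), let $\sigma\to0$, and apply Lemma 6. This gives

$$\log(1+\kappa F(0))\le h(1)+1+n\log\Lambda.$$

By (A.5), $\kappa F(0)\le16\Lambda^n$. If $\epsilon_k<\epsilon_0$, combine this with Lemma 2 and let $\epsilon\downarrow\epsilon_k$ to obtain (5.4). ∎

### C. Linearization of Algorithms A and B

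Fix a nondegenerate equilibrium. At a link with zero price, the price perturbation obeys an autonomous equation with exponent $\kappa(z_j/c_j-1)/\tau_j<0$. In Algorithm B, that link's variable $\nu_j$ is stable and does not feed back. The perturbation of $\pi_r$ on an unused route also decays autonomously, because that route is strictly more expensive. We may therefore delete these links and routes.

Put $W_s=\sum_{r\in s}x_r\lambda_r$ and $\pi_r=x_r\lambda_r/W_s$. For Algorithm B, this agrees with the equilibrium value in (4.4).

Multiply all propagation delays by $t\in[0,1]$, keeping $\tau_j$ and $T_s$ fixed. Consider a solution proportional to $e^{\omega\cdot}$ with $\operatorname{Re}\omega\ge0$. Let $u_j,v_r,\xi_r$ be the relative amplitudes of $\mu_j,\lambda_r,x_r$, and write $\langle v\rangle_s=\sum_{r\in s}\pi_rv_r$. Then

$$\lambda_rv_r=\sum_{j\in r}\mu_ju_je^{-\omega tT_{jr}},\qquad \frac{c_ju_j}{K(\tau_j\omega)}=\sum_{r\ni j}x_r\xi_re^{-\omega tT_{rj}},\tag{A.8}$$

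$$\xi_r=-v_r/\alpha-G(T_s\omega)\big(v_r-\langle v\rangle_s\big).\tag{A.9}$$

For Algorithm A, $G$ is given by (4.1). For Algorithm B, $G(\omega)=1/(2\alpha\omega)$, and (A.9) requires $\omega\ne0$. When $\omega\neq0$, the solution is trivial as soon as $v=0$.

Put $N_s=\sum_{r\in s}\pi_r|v_r|^2$ and $V_s=N_s-|\langle v\rangle_s|^2\in[0,N_s]$.

*No delays.* Let $t=0$. Multiply the link equation in (A.8) by $\mu_j\bar u_j$ and sum over $j$:

$$\sum_j\frac{c_j\mu_j|u_j|^2}{K(\tau_j\omega)}+\sum_sW_s\Big(\frac{N_s-V_s}{\alpha}+\Big(\frac1\alpha+G(T_s\omega)\Big)V_s\Big)=0.$$

For both algorithms, $\operatorname{Re}(1/K)\ge0$ on $\overline{\mathbb H}$. Also $\operatorname{Re}(1/\alpha+G)>0$ there. This is clear for Algorithm B when $\omega\ne0$, and is checked for Algorithm A in part D. Hence $v=0$, and independence of the link rows gives $u=0$.

It remains to treat $\omega=0$ for Algorithm B. There (4.4) gives $v_r=\langle v\rangle_s$ and $\xi_r=-v_r/\alpha+\rho_r$, where $\sum_{r\in s}\pi_r\rho_r=0$. The links give $\sum_{r\ni j}x_r\xi_r=0$. The same multiplication yields $\sum_sW_s|\langle v\rangle_s|^2=0$, so $v=0$ and $u=0$. The direction $(x_r\rho_r)$ then preserves all source totals and all saturated loads. Uniqueness of the optimal rates forces $\rho=0$.

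So the system without delays is stable, and $0$ is not a root for any $t$.

*Imaginary roots.* The system is retarded, so its roots in $\overline{\mathbb H}$ are bounded uniformly in $t$. By the argument principle, it suffices to exclude roots $\omega=i\theta$ with $\theta>0$, for all $t\in[0,1]$.

Put $\theta_r=t\theta T_r$ and $\theta_s=\theta T_s$, so that $\theta_r\le\theta_s$ for $r\in s$. The same multiplication, together with $T_{rj}+T_{jr}=T_r$, gives

$$\sum_j\frac{c_j\mu_j|u_j|^2}{K(i\theta\tau_j)}+\sum_sW_s\Big(\frac1\alpha\sum_{r\in s}\pi_re^{-i\theta_r}|v_r|^2+G(i\theta_s)V_s+E_s\Big)=0.\tag{A.10}$$

Here $E_s=G(i\theta_s)\sum_{r\in s}\pi_r(e^{-i\theta_r}-1)\bar v_r(v_r-\langle v\rangle_s)$. The Cauchy–Schwarz inequality gives

$$|E_s|\le\theta_s|G(i\theta_s)|N_s,\qquad \lambda_r|v_r|^2\le\sum_{j\in r}\mu_j|u_j|^2.\tag{A.11}$$

### D. Proof of Theorem 3

*The single-path loop.* Let $\beta=\pi/2-\phi$ and $\beta_0=\arctan(2/\pi)$. For all $\theta\ge0$,

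$$\tfrac\pi2\sin(\theta-\beta_0)\le\theta\cos\beta_0 .$$

On $[\beta_0,\beta_0+\pi]$, this is the tangent bound at $\pi/2$ for a concave function. For smaller $\theta$ the left side is negative, and for larger $\theta$ the right side exceeds $\pi/2$.

Since $\kappa/\alpha<\pi/2$, it follows that $|\operatorname{Arg}H_0(i\theta)+\beta_0|<\pi/2$ for all $\theta>0$. The argument tends to $-\pi/2$ at $0$ and to $0$ at $\infty$, so the supremum in (3.4) is attained. Hence $\beta>\beta_0$.

Define $\beta_1$ by $\Lambda_1=(1+\sin\beta_1)/(1-\sin\beta_1)$. Since $1<\Lambda_1<\Lambda$, we have $0<\beta_1<\beta$. Choose

$$\max\{\beta_0,\beta_1\}<\beta_2<\beta_3<\beta .$$

Then $|\operatorname{Arg}H_0(i\theta)+\beta_3|<\pi/2$, so for $\theta>0$,

$$b(\theta):=\frac{\theta\cos\beta_3}{\kappa}+\frac{\sin(\beta_3-\theta)}{\alpha}=\frac\theta\kappa\operatorname{Re}\big(e^{i\beta_3}H_0(i\theta)\big)>0.$$

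Also $b(0)>0$ and $b(\theta)\to\infty$. Thus $b_0=\inf_{\theta\ge0}b(\theta)>0$.

*The filter.* By (5.2), the $h$-th factor of $\Gamma(i\theta)$ has lag $\arctan(2x\tan\beta_1/(1+x^2))$, where $x=\theta/(\sqrt{\Lambda_1}\delta^h)$. At most one factor has $\sqrt\delta<x<1/\sqrt\delta$. So the total lag is between $0$ and $\beta_1+2n\sqrt\delta\tan\beta_1$, which is below $\beta_2$ for small $\delta$.

Also $|\Gamma(i\theta)|\ge1/\alpha$. Hence $\operatorname{Re}\Gamma\ge\cos\beta_2/\alpha$ on the imaginary axis, and therefore on $\overline{\mathbb H}$, as part C required. Moreover,

$$\operatorname{Im}\big(e^{i\beta_3}G(i\theta)\big)\ge b_1-b(0),\qquad b_1=\frac{\sin(\beta_3-\beta_2)}{\alpha}\in(0,b(0)).$$

Telescoping the product in (4.1) gives $\eta:=\sup_{\theta>0}\theta|G(i\theta)|\le np\delta$.

*Excluding imaginary roots.* Multiply (A.10) by $e^{i\beta_3}$ and take imaginary parts. Use $c_j\tau_j=\sum_{r\ni j}x_rT_r$ and (A.11). This gives $\sum_sW_sZ_s\le0$, where

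$$Z_s=\sum_{r\in s}\pi_rb(\theta_r)|v_r|^2+\operatorname{Im}\big(e^{i\beta_3}G(i\theta_s)\big)V_s-\eta N_s.$$

Let $\theta_*=\alpha b_1/2$. There are two cases.

- If $\theta_s\le\theta_*$, then $b(\theta_r)\ge b(0)-b_1/2$, because $b'\ge-1/\alpha$. Since $V_s\le N_s$, we get $Z_s\ge(b_1/2-\eta)N_s$.
- If $\theta_s>\theta_*$, then $|G(i\theta_s)|\le\eta/\theta_*$. So $Z_s\ge(b_0-\eta/\theta_*-\eta)N_s$.

For small $\delta$, both coefficients are positive, independently of the network. Hence $v=0$, and there is no imaginary root. Part C now gives scalable stability.

If $\Lambda^n\ge4\alpha$, choose an admissible $p\ge3\Lambda^n/(4\alpha)$. Then $p-1\ge\Lambda^n/(2\alpha)$, and Lemma 3 gives the error bound. ∎

### E. Proof of Theorem 1(b)

Take real parts in (A.10). Here $\operatorname{Re}G(i\theta_s)=0$ and $|E_s|\le N_s/(2\alpha)$. Let $f(x)=\min\{3/2,x/2\}$, so that $\cos\theta_r-\frac12\ge-f(\theta_r^2)$. Put $a_j=(\theta\tau_j)^2>0$. By (4.5) and (A.11),

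$$\sum_j\mu_j|u_j|^2\Big(\frac{c_j}{2\kappa}\,\frac{a_j}{1+a_j}-\frac1\alpha\sum_{r\ni j}x_rf(\theta_r^2)\Big)\le0.$$

Since $m\ge2$, the value $\tau_j$ is at least the root mean square RTT at link $j$. The function $f$ is concave and nondecreasing, so Jensen's inequality gives

$$\sum_{r\ni j}x_rf(\theta_r^2)\le c_jf(a_j)\le\frac{2c_ja_j}{1+a_j}.$$

For $\kappa<\alpha/4$, every bracket above is positive. Thus $u=0$ and $v=0$, and there is no imaginary root. Part C gives scalable stability. ∎
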